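# From the smallness condition to the critical exponent 7/2: uniqueness for the p-Laplacian with weak nonmonotone friction on a rectangular block

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the hemivariational inequality with the $p$-Laplacian, $p>2$, and a nonmonotone boundary friction law has only one solution. Throughout, the law is independent of the position, and there is no unilateral constraint. We first show that, for laws of linear growth, uniqueness for all loads forces a convex superpotential. Thus the smallness condition known for $p=2$ has no counterpart that is uniform in the load. We then fix the load and consider a plane rectangular block that is clamped at the top, is in frictional contact at the bottom, and is loaded only by lateral tractions vanishing below a fixed height. If $2<p<7/2$, then each traction in an open dense set gives uniqueness for all friction laws of sufficiently small $W^{1,\infty}$ norm. If $p\ge 7/2$, then no traction does. The threshold comes from critical points of planar $p$-harmonic functions, and the case $p=7/2$ is decided by a conservation law.

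**MSC:** 35A02; 35J92; 49J40; 74M10; 30C62

**Keywords:** Hemivariational inequality; Smallness condition; Nonmonotone friction; $p$-harmonic function; Critical exponent

## 1 Introduction

As a model of nonmonotone contact, Gwinner [10, Example 6.1] considers a scalar hemivariational inequality (HVI) with the $p$-Laplacian and obtains its solvability from equilibrium theory. Without a further constraint, the problem is to find $u\in V=\{v\in W^{1,p}(\Omega):v|\Gamma_D=0\}$ such that

$$\int_\Omega|\nabla u|^{p-2}\nabla u\cdot\nabla v+\int_{\Gamma_C}j^0(u;v)\ \ge\ \int_\Omega f_0v+\int_{\Gamma_N}gv\qquad\forall v\in V.\tag{1}$$

Here $j^0$ is the Clarke directional derivative of a locally Lipschitz function $j:\mathbb R\to\mathbb R$. Uniqueness is addressed in [10, Remark 6.1] by the smallness condition

$$\int_{\Gamma_C}\big[j^0(u;v-u)+j^0(v;u-v)\big]\le c_\varphi\|u-v\|^2,\qquad c_\varphi<c_A,\tag{2}$$

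where $c_A$ is the monotonicity constant of the operator. For $p=2$ this is the established criterion; see [15], [10, Theorem 6.2], and, for a recent use, [16]. For $p>2$, however, two solutions merely satisfy $c_A\|u-v\|^p\le c_\varphi\|u-v\|^2$. They are close, but need not coincide. This raises our question: *does weak nonmonotone friction preserve uniqueness when the operator degenerates?*

Uniformly in the load, it never does (Theorem 2.1). For a fixed load the answer depends on $p$. We study a rectangular block without body force, under lateral tractions that vanish near the contact face, and laws $j'$ that are small in $W^{1,\infty}(\mathbb R)$. Uniqueness is preserved for an open dense set of tractions if $2<p<7/2$, and for no traction if $p\ge7/2$ (Theorem 3.1).

The origin of this number is as follows. The frictionless solution has a critical point on the contact face, and its gradient is of order $r^k$ at distance $r$ from that point. A disturbance of width $r$ and height $r^{1+k}$ costs bulk energy of order $r^{kp+2}$, while it can release friction energy of order $\varepsilon r^{2k+3}$. The two balance when $k(p-2)=1$. For a simple critical point this happens precisely at $p=7/2$, $k=2/3$.

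We build on the description of critical points of planar $p$-harmonic functions by Iwaniec and Manfredi [11] and Aronsson [2]. That lower order terms can destroy uniqueness for the $p$-Laplacian is known from del Pino, Elgueta, and Manásevich [8]. Closest to our uniqueness proof are the Poincaré inequalities with weight $|\nabla u|^{p-2}$ of Fleckinger-Pellé and Takáč [9] and of Damascelli and Sciunzi [7]. From [7] we take the idea of integrating negative powers of $|\nabla u|$. These works use a positive source term to limit the degeneracy. Here there is no source term, and the estimate must hold up to the boundary, uniformly in the friction law. We know of no earlier result in which uniqueness for (1) changes at a critical exponent above 2.

Section 2 deals with uniqueness for all loads. In Sect. 3 we state the main theorem and collect the tools. Section 4 proves uniqueness under a bound on the multiplicities of the critical points, and Sect. 5 shows that these points are generically simple. Section 6 treats $p\ge7/2$. Some open directions are listed in Sect. 7.

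## 2 Uniqueness for all loads. The smallness condition revisited

Throughout the paper, $p>2$. In this section $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain. Its boundary is decomposed into disjoint relatively open parts $\Gamma_D\neq\emptyset$, $\Gamma_N$, and $\Gamma_C\ne\emptyset$. We put $\|v\|=\|\nabla v\|_{L^p}$ and recall that

$$\big(|\xi|^{p-2}\xi-|\xi'|^{p-2}\xi'\big)\cdot(\xi-\xi')\ \ge\ \tfrac12\big(|\xi|^{p-2}+|\xi'|^{p-2}\big)|\xi-\xi'|^2\ \ge\ c_A|\xi-\xi'|^p.\tag{3}$$

As in [10], we assume that the elements of $\partial j(s)$ are bounded by a constant times $1+|s|$. Let

$$E(v)=\frac1p\int_\Omega|\nabla v|^p+\int_{\Gamma_C}j(v).$$

Then $E$ is weakly sequentially lower semicontinuous, and $E(v)\ge\frac1{2p}\|v\|^p-C$. Hence, for $f_0\in L^2(\Omega)$ and $g\in L^p(\Gamma_N)$, the total energy $E(v)-\int_\Omega f_0v-\int_{\Gamma_N}gv$ has a minimizer. By Fatou's lemma every minimizer solves (1).

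**Theorem 2.1** *Let $g=0$. The HVI (1) is uniquely solvable for every $f_0\in L^2(\Omega)$ if and only if $j$ is convex.*

*Proof* For convex $j$, uniqueness follows from (3). We prove the converse.

1) We show that $E$ is convex, by a duality argument that goes back to Asplund [5]. Extend $E$ by $+\infty$ to $L^2(\Omega)$. It has superlinear growth and compact sublevel sets there. The minimizer $u(f_0)$ of $E-\langle f_0,\cdot\rangle$ is unique and hence, by compactness, continuous in $f_0$. It is a selection of the subdifferential of the conjugate $E^*$. Therefore $E^*$ is differentiable, and $\partial E^*(f_0)=\{u(f_0)\}$.

If $f_0\in\partial E^{**}(v)$, it follows that $v=u(f_0)$ and $E^{**}(v)=\langle f_0,v\rangle-E^*(f_0)=E(v)$. By the Brøndsted–Rockafellar theorem, each $v\in\operatorname{dom}E^{**}$ is a limit of such points $v_i$ with $E^{**}(v_i)\to E^{**}(v)$. Lower semicontinuity gives $E\le E^{**}$, and so $E=E^{**}$.

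2) Take a smooth $\chi\in V$ that equals 1 on a ball centered on $\Gamma_C$. Take a smooth $w$, supported in this ball, with $w\not\equiv0$ on $\Gamma_C$. Convexity of $E$ at the points $s\chi\pm tw$ gives

$$0\le\frac2p\,t^p\|w\|^p+\int_{\Gamma_C}\big[j(s+tw)+j(s-tw)-2j(s)\big]\qquad\forall s\in\mathbb R,\ t>0.$$

The same inequality holds for each mollification $j_\delta$ of $j$. Dividing by $t^2$ and letting $t\to0$, we get $j_\delta''\ge0$, because $p>2$. Thus $j$ is convex. □

**Remark 2.1** For small $\varepsilon>0$, the function $j(s)=\varepsilon\cos s$ satisfies (2) and the growth conditions of [10, Example 6.1]. So the criterion in [10, Remark 6.1] has to be restricted to $p=2$. Replacing the square in (2) by the $p$th power restores the usual proof, but by Theorem 2.1 only convex $j$ satisfy the resulting condition.

## 3 The rectangular block. Critical points of planar p-harmonic functions

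From now on $\Omega=(0,a)\times(0,b)$, with points $z=(x,y)=x+iy$. The bottom is $\Gamma_C$, the top is $\Gamma_D$, and the lateral faces form $\Gamma_N$. We take $f_0=0$, fix $h\in(0,b)$, and consider tractions in the Banach space

$$\mathcal T=\{g\in L^p(\Gamma_N):g=0\text{ for }y<h\}.$$

The friction law $\beta=j'$ is assumed bounded and Lipschitz, with norm $\|\beta\|=\max\{\sup|\beta|,\operatorname{Lip}\beta\}$. Then (1) becomes the problem $\mathcal P[g,\beta]$: find $u\in V$ with

$$\int_\Omega|\nabla u|^{p-2}\nabla u\cdot\nabla v+\int_{\Gamma_C}\beta(u)v=\int_{\Gamma_N}gv\qquad\forall v\in V.\tag{4}$$

Its solutions are $p$-harmonic in $\Omega$ and satisfy

$$|\nabla u|^{p-2}u_y=\beta(u)\qquad\text{on }y=0.\tag{5}$$

We write $u_g$ for the unique solution of $\mathcal P[g,0]$. We call $g\in\mathcal T$ *stable* if there is $\varepsilon>0$ such that $\mathcal P[g,\beta]$ has exactly one solution whenever $\|\beta\|\le\varepsilon$.

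**Theorem 3.1**

(A) *If $2<p<7/2$, then the stable tractions contain an open dense subset of $\mathcal T$.*

(B) *If $p\ge7/2$, then no traction in $\mathcal T$ is stable.*

Part (A) follows from Theorems 4.1 and 5.1, and part (B) from Theorems 6.1 and 6.2.

We first recall known results. For $n\ge1$, define $k_n>0$ by

$$\Big(\frac1{k_n}+1\Big)\Big(\frac1{k_n}+p-1\Big)=(p-1)\Big(1+\frac1n\Big)^2.$$

Substituting $p-2$ for $1/k_n$ on the left shows that

$$k_n(p-2)-1\ \text{ has the sign of }\ p-p_n,\qquad p_n:=\frac32+\frac12\Big(1+\frac1n\Big)^2.\tag{6}$$

The numbers $p_1=7/2$, $p_2=21/8,\dots$ decrease to 2. Below, $\vartheta$ is the polar angle.

**Lemma 3.1** ([2, 6, 11, 14]) *Let $v$ be a nonconstant $p$-harmonic function in a plane domain.*

(a) *The complex gradient $v_x-iv_y$ is quasiregular. The critical points of $v$ are isolated, and $v$ is real analytic away from them. Each has a multiplicity $n\ge1$, and the argument principle counts them with these multiplicities.*

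(b) *For each $n\ge1$ there is a $p$-harmonic function $U_n$ on $\mathbb R^2$, positively homogeneous of degree $1+k_n$, whose only critical point is $0$, with multiplicity $n$. It is even in $y$, and rotation by $\pi/(n+1)$ turns it into $-U_n$. The functions $U_n$ and $-\partial_\vartheta U_n$ have the signs of $\cos(n+1)\vartheta$ and $\sin(n+1)\vartheta$. Moreover, $\partial_xU_1$ and $-\partial_yU_1$ have the signs of $x$ and $y$.*

(c) *At a critical point $z_0$ of $v$ with multiplicity $n$, there are $\mu>0$ and a rotation $R$ such that, uniformly for bounded $z$,*
$$r^{-k_n}\nabla v(z_0+rz)\to\mu\,\nabla(U_n\circ R)(z)\qquad(r\to0).$$
*If $v$ is even in $y$ and $z_0$ is real, then $U_n\circ R=\pm U_n$.*

Let us indicate how (b) and (c) are read off from the hodograph expansion in [11]; see also [4]. Near $z_0$ we have $v_x-iv_y=\chi^n$ with $\chi$ quasiconformal. Up to rotations and a positive factor, the leading term of $\chi^{-1}-z_0$ is

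$$H(te^{i\alpha})=t^\lambda e^{i\alpha}\Big(1+\frac{\lambda-1}{\lambda+2n+1}\,e^{-2i(n+1)\alpha}\Big),\qquad\lambda=\frac n{k_n},$$

and the remainder is $o(t^\lambda)$. Since $1<\lambda<2+1/n$, the argument of $H$ increases with $\alpha$. So $H$ is a homeomorphism, and it maps each ray $\alpha\in\frac{\pi}{2(n+1)}\mathbb Z$ onto itself. The complex gradient of $U_n$ is $F=(H^{-1})^n$. The signs and symmetries follow from this and from Euler's identity $zF=(1+k_n)U_n-i\,\partial_\vartheta U_n$.

We also use the regularity theorem of Lieberman [12], in the local form given in [1, Theorem 1.3]:

(R) *Let $u\in W^{1,p}$ be $p$-harmonic in a half-disc, with Hölder continuous flux $|\nabla u|^{p-2}u_y$ on the diameter. Then $\nabla u$ is Hölder continuous on every smaller concentric closed half-disc. Its Hölder norm is controlled by bounds for the $W^{1,p}$ norm of $u$ and the Hölder norm of the flux. The corresponding interior estimate holds on discs.*

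By even reflection in the lateral faces, each solution of (4) extends to a $2a$-periodic $p$-harmonic function on $\mathbb R\times(0,h)$ that satisfies (5). We always use this extension, so the lower corners become ordinary boundary points. Solutions also extend across $\Gamma_D$ by odd reflection. Put

$$\Sigma=\Omega\cup\Gamma_D\cup\big([0,a]\times[0,h)\big).$$

**Lemma 3.2** *Let $g_i\to g$ in $\mathcal T$, let $\|\beta_i\|\to0$, and let $u_i$ solve $\mathcal P[g_i,\beta_i]$. Then $u_i\to u_g$ uniformly on $\overline\Omega$, and $\nabla u_i\to\nabla u_g$ uniformly on compact subsets of $\Sigma$.*

*Proof* By (3), $u_i\to u_g$ in $V\subset C^{0,1-2/p}(\overline\Omega)$. Hence the fluxes $\beta_i(u_i)$ are bounded in a Hölder norm. Now apply (R) and the Arzelà–Ascoli theorem. □

The frictionless solution $u_g$ extends, in addition, evenly across $y=0$. For $g\ne0$ its critical points are therefore isolated in $\Sigma$, and we assign to them the multiplicities of the extended function. By symmetry both lower corners are critical. We denote by $n(g)\ge1$ the largest multiplicity of a critical point of $u_g$ on $\overline\Gamma_C$.

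Finally, we shall use the rescaling

$$u^{z_0,r,m}(z)=\frac{u(z_0+rz)-u(z_0)}{rm}.\tag{7}$$

If $z_0$ is real and $u$ satisfies (5), then so does $u^{z_0,r,m}$, with the law $s\mapsto m^{1-p}\beta(u(z_0)+rms)$. Thus *rescaling multiplies the Lipschitz constant of the law by $rm^{2-p}$.*

## 4 Uniqueness below the critical exponent

Let $B$ be the open unit disc and $B^+=B\cap\{y\ge0\}$. Fix $n_0\ge1$, and choose $\eta>0$ with

$$|\nabla U_n(z)|\ge10\eta\qquad\text{for }|z|\ge\tfrac14,\ n\le n_0.\tag{8}$$

For $\varepsilon>0$, let $\mathcal K(\varepsilon)$ consist of the following functions, where $n\le n_0$:

- the $p$-harmonic functions $u$ on $B$ with $|\nabla u-\nabla(U_n\circ R)|\le\eta$ for some rotation $R$;
- the functions $u\in C^1(B^+)$ that are $p$-harmonic in the interior, satisfy $|\nabla u\mp\nabla U_n|\le\eta$ for one choice of sign, and obey (5) for some law with $\operatorname{Lip}\beta\le\varepsilon$.

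We do not require $\sup|\beta|$ to be small, since that property is lost under rescaling.

**Lemma 4.1** *Let $u_i\in\mathcal K(\varepsilon_i)$ with $\varepsilon_i\to0$. Along a subsequence, the $u_i$ have the same domain, and $\nabla u_i\to\nabla v$ uniformly on its compact subsets, where $v$ is $p$-harmonic. If the domain is $B^+$ and $v$ has a critical point on the diameter, then $v$ has an even $p$-harmonic extension to $B$. In all cases the critical points of $v$ lie in $\{|z|<1/4\}$, and their multiplicities add up to at most $n_0$.*

*Proof* We may assume that the domain, $n$, and the sign are fixed and that the rotations converge. The gradients are uniformly bounded. On $B^+$, the fluxes $x\mapsto\beta_i(u_i(x,0))$ are therefore bounded by (5) and have Lipschitz constants $O(\varepsilon_i)$. So (R) gives the convergence, and on $B^+$ the limit has a constant flux $q$. By (8), $\nabla v\ne0$ for $|z|\ge1/4$.

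If the domain is $B$, the argument principle on $|z|=1/2$ gives exactly $n$ critical points. If $q=0$, the same holds for the even extension.

Let $q\ne0$. Then $v_y$ has a strict constant sign on the diameter. So there are no critical points on it, and the argument of $v_x-iv_y$ changes along it by less than $\pi$. Along the semicircle $|z|=1/2$ the argument increases by at most $n\pi+2\arcsin\frac1{10}<(n+1)\pi$. Hence there are fewer than $(n+2)/2$ critical points, and thus at most $n$. □

The next estimate is the core of the uniqueness proof.

**Proposition 4.1** *If $p<p_{n_0}$, then there are $\varepsilon_0>0$ and $M<\infty$ such that*
$$\int|\nabla u|^{-2(p-2)}\le M\qquad\forall u\in\mathcal K(\varepsilon_0),$$
*the integral being taken over the domain of $u$.*

*Proof* For $t>0$, put

$$I(\varepsilon,t)=\sup_{u\in\mathcal K(\varepsilon)}\int\big(|\nabla u|+t\big)^{-2(p-2)}.$$

This is finite and nonincreasing in $t$. It suffices to find $i\in\mathbb N$ with $I(1/i,t)\le i+\frac12I(1/i,t)$ for all $t>0$. Indeed, monotone convergence then gives the assertion with $\varepsilon_0=1/i$ and $M=2i$.

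Suppose there is no such $i$. Then there are $t_i>0$ and $u_i\in\mathcal K(1/i)$ with

$$\int\big(|\nabla u_i|+t_i\big)^{-2(p-2)}>i+\tfrac12I(1/i,t_i).\tag{9}$$

Let $v$ be a limit as in Lemma 4.1. Let $z_l$ be its finitely many critical points, with multiplicities $n_l\le n_0$ and constants $\mu_l$ from Lemma 3.1(c). For $\delta>0$, put

$$m_l=\mu_l\delta^{k_{n_l}},\qquad\gamma_l=\delta m_l^{2-p}.$$

By (6), $\gamma_l\to0$ as $\delta\to0$. Let $D_l$ be the part of the domain within distance $\delta$ of $z_l$. We fix $\delta<1/4$ so small that:

- each $D_l$ is a disc, or a half-disc centered on the diameter of $B^+$;
- $m_l\le1$ and $\sum_l\gamma_l^2\le\frac12$;
- each $\nabla v^{z_l,\delta,m_l}$ is within $\eta/2$ of its limit in Lemma 3.1(c).

Since $\gamma_l\le1$, the functions $u_i^{z_l,\delta,m_l}$ belong to $\mathcal K(1/i)$ for large $i$. A change of variables yields

$$\int_{D_l}\big(|\nabla u_i|+t_i\big)^{-2(p-2)}\le\gamma_l^2\,I(1/i,t_i/m_l)\le\gamma_l^2\,I(1/i,t_i).$$

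Outside the sets $D_l$, $|\nabla u_i|$ has a positive lower bound independent of large $i$. This follows from (8) for $|z|\ge1/4$ and from uniform convergence for $|z|\le1/4$. So the left side of (9) is at most $C+\frac12I(1/i,t_i)$, which is a contradiction for large $i$. □

**Theorem 4.1** *Let $g\in\mathcal T\setminus\{0\}$ and $2<p<p_{n(g)}$. Then $g$ is stable.*

*Proof* Let $\|\beta_i\|\to0$, and let $u_i,v_i$ solve $\mathcal P[g,\beta_i]$. We have to show that $u_i=v_i$ for large $i$.

1) The critical points of $u_g$ are isolated in $\Sigma$. Hence we can choose $0<y_1<h$ and $0<x_1<x_2<a$ such that the closure of the Lipschitz domain

$$\omega=\big((0,a)\times(0,y_1)\big)\cup\big((x_1,x_2)\times(0,b)\big)$$

contains no critical points of $u_g$ except those on $\overline\Gamma_C$. Take $n_0=n(g)$. At each of these points, a fixed rescaling (7) of $u_g$ has gradient within $\eta/2$ of some $\pm\nabla U_n$ with $n\le n_0$. By Lemma 3.2, the same rescaling of $u_i$ belongs to $\mathcal K(\varepsilon_0)$ for large $i$. On the rest of $\omega$, the $|\nabla u_i|$ are bounded away from zero. Proposition 4.1 thus gives, for large $i$,

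$$\int_\omega|\nabla u_i|^{-2(p-2)}\le M'.$$

2) Put $w=u_i-v_i$. It vanishes on the top edge of $\omega$, and in the plane the trace maps $W^{1,4/3}(\omega)$ into $L^2(\partial\omega)$. Hölder's inequality gives

$$\int_{\Gamma_C}w^2\le C\|\nabla w\|_{L^{4/3}(\omega)}^2\le C\sqrt{M'}\int_\omega|\nabla u_i|^{p-2}|\nabla w|^2.$$

On the other hand, (3) and (4) give

$$\max\Big\{c_A\|w\|^p,\ \frac12\int_\Omega|\nabla u_i|^{p-2}|\nabla w|^2\Big\}\le\|\beta_i\|\int_{\Gamma_C}w^2.$$

As soon as $2C\sqrt{M'}\|\beta_i\|<1$, we obtain $w=0$ on $\Gamma_C$ and then $w=0$ in $\Omega$. □

## 5 Generic loads. The splitting of multiple critical points

We use stream functions as in Aronsson and Lindqvist [3]. For $g\in\mathcal T$, the field $\sigma_g=|\nabla u_g|^{p-2}\nabla u_g$ is divergence free. Hence $\sigma_g=(\partial_y\psi_g,-\partial_x\psi_g)$ with a $p'$-harmonic function $\psi_g\in W^{1,p'}(\Omega)$, where $p'=p/(p-1)$.

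By (4), the counterclockwise tangential derivative of $\psi_g$ along $\partial\Omega\setminus\overline\Gamma_D$ equals $g$, extended by zero to the bottom. We normalize $\psi_g=0$ on the bottom. Then $\psi_g$ vanishes on $\partial\Omega\cap\{y<h\}$ and extends oddly across it.

**Lemma 5.1** *Let $g,g'\in\mathcal T$, with $g'=g$ on the left face and $g'\ge g$ on the right face. Then $\psi_{g'}\ge\psi_g$ in $\Omega$.*

*Proof* The function $\zeta=(\psi_g-\psi_{g'})_+$ has zero trace on $\Gamma_C\cup\Gamma_N$. Hence $\int_\Omega(v_x\zeta_y-v_y\zeta_x)=0$ for smooth $v$ vanishing near the top, and by density for all $v\in V$. The choice $v=u_g-u_{g'}$ gives

$$\int_{\{\zeta>0\}}(\nabla u_g-\nabla u_{g'})\cdot(\sigma_g-\sigma_{g'})=0.$$

By (3), $\nabla\zeta=0$, and so $\zeta=0$. □

Let $\Psi_n$ be the stream function of $U_n$ that vanishes at 0. It is homogeneous of degree $\ell_n=1+(p-1)k_n$, and Euler's identity gives $\ell_n\Psi_n=-|\nabla U_n|^{p-2}\partial_\vartheta U_n$. So $\Psi_n$ has the sign of $\sin(n+1)\vartheta$. Its zeros on the unit circle are simple, because $\nabla\Psi_n\ne0$ there. If $z_0\in\overline\Gamma_C$ is a critical point of $u_g$ with multiplicity $n$, then Lemma 3.1(c) gives

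$$r^{-\ell_n}\psi_g(z_0+r\,\cdot)\to A\Psi_n\quad\text{in }C^1(\overline B),\qquad A\ne0.\tag{10}$$

**Theorem 5.1** *For every $p>2$, the set $\{g\in\mathcal T\setminus\{0\}:n(g)=1\}$ is open and dense in $\mathcal T$.*

*Proof* 1) Let $g\ne0$, and surround the critical points of $u_g$ on $\overline\Gamma_C$ by small discs. By Lemma 3.2, for $g'$ near $g$ these discs contain all critical points of $u_{g'}$ on $\overline\Gamma_C$. The total multiplicity in each disc is unchanged. So $n(g')\le n(g)$, which proves openness.

For density, let $n=n(g)\ge2$. Put $g_t=g+t\phi$, where $\phi$ is the characteristic function of $\{a\}\times(h,b)$, and write $u_t=u_{g_t}$, $\psi_t=\psi_{g_t}$. We show that $n(g_t)<n$ for all small $t>0$. Finitely many such perturbations then lead to multiplicity one.

Let $z_0\in\overline\Gamma_C$ be a critical point of $u_0$ with multiplicity $n$. Take a small disc centered at $z_0$ whose closure contains no other critical point, and whose intersection $D$ with $\Omega$ is a half-disc or, at a corner, a quarter-disc. By (10) we may assume that $\psi_0$ has exactly $2(n+1)$ zeros on the bounding circle, all simple. For small $t$ the same is true of $\psi_t$, and $\nabla u_t\neq0$ on the circle.

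Suppose that $u_t$ has a critical point $z_t$ of multiplicity $n$ in the disc. Then it has no other there. By symmetry $z_t$ is real, and $z_t=z_0$ if $z_0$ is a corner. We derive a contradiction.

2) We show that $z_t=z_0$ also when $D$ is a half-disc. Let $s\in\{0,t\}$. The zeros of $\psi_s$ cut the semicircle into $n+1$ arcs. By the maximum principle, each component of $\{\psi_s\neq0\}$ in $\overline D$ contains one of these arcs.

By (10), $\psi_s$ has alternating signs on $n+1$ short open segments issuing from $z_s$. These lie in different components. Otherwise a Jordan curve through $z_s$, on which $\psi_s$ does not change sign, would enclose points of the opposite sign, contrary to the maximum principle. Hence there are exactly $n+1$ components. Each contains exactly one arc and has $z_s$ in its closure.

Let $P_s$ be the component of the second arc. Since $n\ge2$, this arc is neither the first nor the last. On the diameter, $\partial_y\psi_s\neq0$ except at $z_s$. So the points just above the two parts of the diameter belong to the components of the first and the last arc. Consequently, $\overline{P_s}$ meets the real axis exactly in $z_s$.

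For small $t$, the second arcs of $\psi_0$ and $\psi_t$ overlap and carry the same sign. By Lemma 5.1, $P_0\subset P_t$ if this sign is positive, and $P_t\subset P_0$ if it is negative. In both cases $z_t=z_0$.

3) The function $W=\psi_t-\psi_0$ is nonnegative and not identically zero. Let $Z$ be the discrete set of critical points of $u_0$ and $u_t$. Subtracting the equations in nondivergence form shows that, outside $Z$, $W$ solves a locally uniformly elliptic linear equation with locally bounded coefficients and no zero order term. Thus $W>0$ on the connected set $\Omega\setminus Z$. By Hopf's lemma, its inner normal derivative is positive at both ends of the circular part of $\partial D$.

It follows that $W\ge\delta|\psi_0|$ on $\partial D$ for some $\delta\in(0,1)$. The comparison principle for $p'$-harmonic functions now gives

$$\psi_t\ge(1+\delta)\psi_0\quad\text{and}\quad\psi_t\ge(1-\delta)\psi_0\qquad\text{in }D.$$

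Apply (10) at $z_0$ to both functions, with constants $A_t$ and $A_0\ne0$. We get $A_t\Psi_n\ge(1\pm\delta)A_0\Psi_n$ in a half-plane or a quadrant. Since $n\ge2$, $\Psi_n$ takes both signs there. Hence $A_t=(1+\delta)A_0=(1-\delta)A_0$, which is impossible. □

**Example 5.1** Let $g\in\mathcal T\setminus\{0\}$ vanish on the left face and be nonnegative on the right face. Then $\psi_g\ge0$ by Lemma 5.1. In view of (10), the only critical points on $\overline\Gamma_C$ are the corners, and they are simple. So, by Theorems 4.1 and 3.1(B), each such load is stable if and only if $p<7/2$.

## 6 Nonuniqueness at and above the critical exponent

### 6.1 An energy comparison

Put $T(s)=\min\{s_+,1\}$. For $\varepsilon>0$, $0\le\kappa\le\varepsilon/128$, and $c\in\mathbb R$, we consider the law

$$\beta(s)=\kappa T(s-c)+\varepsilon T(c-s),\qquad\|\beta\|=\varepsilon.\tag{11}$$

**Lemma 6.1** *Let $\beta$ be given by (11), and suppose that $\mathcal P[g,\beta]$ has only one solution $u$. Suppose further that $c=\min_{\overline\Gamma_C}u=u(z_0)$ with $z_0\in\overline\Gamma_C$. Let $S(r)$ be the supremum of $|\nabla u|$ over $\Omega\cap\{|z-z_0|<r\}$. If $r<\min\{a,h\}$ and $4rS(r)<1$, then*
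$$S(r)^{p-2}\ge c_p\,\varepsilon r,$$
*where $c_p>0$ depends only on $p$.*

*Proof* Being the only solution, $u$ minimizes the total energy. Take $m>S(r)$ with $4rm\le1$, and let $w=-4m(r-|z-z_0|)_+\in V$. By minimality and (4),

$$0\le\int_\Omega\Big[\frac{|\nabla(u+w)|^p-|\nabla u|^p}{p}-|\nabla u|^{p-2}\nabla u\cdot\nabla w\Big]+\int_{\Gamma_C}\big[j(u+w)-j(u)-\beta(u)w\big].$$

The first integral is at most $C_pm^pr^2$. Since $u\ge c$ and $w\ge-1$ on $\Gamma_C$, the second integrand is at most

$$\frac\kappa2w^2-\frac\varepsilon2(c-u-w)_+^2.$$

On the part of $\Gamma_C$ where $|z-z_0|\le r/2$, which has length at least $r/2$, we have $c-u-w\ge mr$. Therefore

$$0\le C_pm^pr^2+16\kappa m^2r^3-\frac\varepsilon4m^2r^3\le C_pm^pr^2-\frac\varepsilon8m^2r^3.$$

Divide by $m^2r^2$ and let $m\downarrow S(r)$. □

Every minimum point of $u_g$ on $\overline\Gamma_C$ is critical. Indeed, $\partial_yu_g=0$ there, and the periodic extension has vanishing $x$-derivative at a minimum.

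**Theorem 6.1** *Let $g\in\mathcal T$ and $c=\min_{\overline\Gamma_C}u_g$. Suppose that $g=0$, or that this minimum is attained at a critical point of multiplicity $n$ with $p>p_n$. Then $\mathcal P[g,\varepsilon T(c-\cdot)]$ has at least two solutions for every $\varepsilon>0$. If $p>7/2$, this applies to every $g\in\mathcal T$.*

*Proof* The law vanishes on $[c,\infty)$, so $u_g$ is a solution. At the minimum point, either $S(r)=0$, or $S(r)^{p-2}=O(r^{k_n(p-2)})=o(r)$ by Lemma 3.1(c) and (6). Lemma 6.1 with $\kappa=0$ shows that $u_g$ is not the only solution. □

### 6.2 The critical case. A conservation law

Let $p=7/2$, so that $k_1=2/3$. At a simple critical point of $u_g$, the quantity $S(r)^{3/2}$ is now comparable to $r$, and the preceding argument fails for small $\varepsilon$. We shall use the monotone part of (11) to make the critical point slightly more degenerate. This effect accumulates over infinitely many scales, and we measure it by a conserved flux. The construction of conservation laws in hodograph variables is classical in gas dynamics; see Loewner [13].

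For $\xi=\rho(\cos\theta,\sin\theta)\ne0$, define

$$X(\xi)=\rho^{-3/2}\Big(\cos\theta\,(3+2\cos^2\theta),\ -\sin\theta\,(3+2\sin^2\theta)\Big).\tag{12}$$

**Lemma 6.2** *If $u$ is $\frac72$-harmonic, then $\operatorname{div}X(\nabla u)=0$ away from the critical points. Moreover, $X(\nabla U_1(z))\cdot z>0$ for $z\ne0$.*

*Proof* Write $\nabla u=\rho\nu$ with $\nu=(\cos\theta,\sin\theta)$, and let $\tau=(-\sin\theta,\cos\theta)$. We denote directional derivatives by subscripts. The equations $\operatorname{curl}\nabla u=0$ and $\operatorname{div}(\rho^{5/2}\nu)=0$ read

$$\rho_\tau-\rho\theta_\nu=0,\qquad\tfrac52\rho_\nu+\rho\theta_\tau=0.$$

Formula (12) is equivalent to $X=\rho^{-3/2}(5\cos2\theta\;\nu-4\sin2\theta\;\tau)$. The $\theta$-derivative of the bracket is $-6\sin2\theta\;\nu-3\cos2\theta\;\tau$. Hence

$$\rho^{5/2}\operatorname{div}X=6\sin2\theta\,(\rho_\tau-\rho\theta_\nu)-3\cos2\theta\,\big(\tfrac52\rho_\nu+\rho\theta_\tau\big)=0.$$

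By (12) and Lemma 3.1(b), the components of $X(\nabla U_1(z))$ have the signs of $x$ and $y$. This gives the second assertion. □

We use the classes $\mathcal K(\varepsilon)$ with $n_0=1$. We take $\eta$ so small that, in addition to (8),

$$X(\xi)\cdot z\ge\text{const}>0\qquad\text{whenever }|z|=\tfrac12\text{ and }|\xi-\nabla U_1(z)|\le\eta.\tag{13}$$

Let $\mathcal K^*(\varepsilon)$ be the set of those $u\in\mathcal K(\varepsilon)$ on $B^+$ that satisfy

$$|\nabla u-\nabla U_1|\le\eta,\qquad\nabla u(0)=0,\qquad u(x,0)\ge u(0)\quad(|x|<1).$$

**Lemma 6.3** *There is $\varepsilon_1>0$ with the following property. For each $u\in\mathcal K^*(\varepsilon_1)$ there are $\delta\in(0,\frac14]$ and $m>0$ such that $\nabla u\ne0$ for $|z|\ge\delta$ and $|\nabla u^{0,\delta,m}-\nabla U_1|\le\eta$ on $B^+$.*

*Proof* Otherwise there are counterexamples $u_i\in\mathcal K^*(1/i)$. Let $v$ be a limit as in Lemma 4.1. Then $\nabla v(0)=0$, so $v$ extends evenly, and 0 is its only critical point and is simple. The sign in Lemma 3.1(c) is positive, since $v(x,0)\ge v(0)$. Choose $\delta\le1/4$ and $m$ with $|\nabla v^{0,\delta,m}-\nabla U_1|\le\eta/2$. By (8) and uniform convergence, these values work for all large $i$, a contradiction. □

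**Theorem 6.2** *For $p=7/2$, no traction $g\in\mathcal T$ is stable.*

*Proof* By Theorem 6.1 we may assume that $g\ne0$ and that all minimum points of $u_g$ on $\overline\Gamma_C$ are simple critical points. Suppose that $\mathcal P[g,\beta]$ is uniquely solvable whenever $\|\beta\|\le\varepsilon$.

1) *Choice of the law.* Let $0<\kappa\le\varepsilon/128$. For each $c$, the problem with the monotone law $\kappa T(\cdot-c)$ has a unique solution. By (3), this solution is a bounded and continuous function of $c$ with values in $C(\overline\Omega)$. The intermediate value theorem gives a level $c$ for which the solution $u_\kappa$ satisfies $\min_{\overline\Gamma_C}u_\kappa=c$.

Let $z_\kappa$ be a minimum point. Then $\nabla u_\kappa(z_\kappa)=0$, by minimality and (5). Since $u_\kappa\ge c$ on $\Gamma_C$, it also solves the problem with the law (11). Thus Lemma 6.1 applies to $u_\kappa$.

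Put

$$C_0=\sup_B|\nabla U_1|+\eta,\qquad\bar\gamma=\frac{C_0^{3/2}}{c_p\,\varepsilon}.$$

By Lemma 3.2, along a sequence $\kappa\to0$ the points $z_\kappa$ converge to a minimum point $z^*$ of $u_g$ on $\overline\Gamma_C$. By Lemma 3.1(c), we can fix $r_0<\min\{a,h\}$ and $m_0>0$ such that $4C_0m_0r_0<1$ and $\nabla u_g^{z^*,r_0,m_0}$ is within $\eta/2$ of $\nabla U_1$ on $B^+$.

Now fix $\kappa$ in this sequence so small that $\kappa\bar\gamma\le\varepsilon_1$ and that $\nabla u_\kappa^{z_\kappa,r_0,m_0}$ is within $\eta$ of $\nabla U_1$. We write $u=u_\kappa$ and translate $z_\kappa$ to the origin.

2) *Control on all scales.* We construct $r_i,m_i>0$ with $r_{i+1}\le r_i/4$ such that

$$|\nabla u^{0,r_i,m_i}-\nabla U_1|\le\eta\quad\text{on }B^+.\tag{14}$$

This holds for $i=0$. Given (14), we have $S(r_i)\le C_0m_i$. Also $4r_iS(r_i)\le4r_0S(r_0)<1$. Hence Lemma 6.1 yields

$$\gamma_i:=r_im_i^{-3/2}\le\bar\gamma.\tag{15}$$

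The function $u$ satisfies (5) with a law of Lipschitz constant $\kappa$. So $u^{0,r_i,m_i}$ lies in $\mathcal K^*(\kappa\gamma_i)\subset\mathcal K^*(\varepsilon_1)$. Lemma 6.3 supplies $r_{i+1}=\delta r_i$ and $m_{i+1}=mm_i$. It also shows that $\nabla u\ne0$ for $r_{i+1}\le|z|<r_i$. Thus $\nabla u\neq0$ for $0<|z|<r_0$, $y\ge0$.

3) *Growth of the flux.* For $0<r<r_0$, let

$$\Phi(r)=\int_{|z|=r,\ y>0}X(\nabla u)\cdot\frac z{|z|},\qquad\Phi_i=\Phi(r_i/2).$$

By (13), (14), and the homogeneity of $X$, there are positive constants independent of $i$ with

$$c_1\gamma_i\le\Phi_i\le C_1\gamma_i.\tag{16}$$

On the axis, for $|x|<r_0$, we have $0\le u-c<1$, and (5) reads $\rho^{5/2}\sin\theta=\kappa(u-c)$. By (12), the second component of $X(\nabla u)$ therefore satisfies $-X_2\ge3\kappa(u-c)\rho^{-4}$. The field $X(\nabla u)$ is continuous on closed half-annuli and divergence free in their interior. Hence, for $0<r<R<r_0$,

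$$\Phi(r)-\Phi(R)=-\int_{r<|x|<R}X_2\,dx\ \ge\ 3\kappa\int_{r<|x|<R}\frac{u-c}{|\nabla u|^4}\,dx\ \ge\ 0.\tag{17}$$

By (8) and (14), $u_x(x,0)\ge9\eta m_i$ for $r_i/4\le x\le r_i/2$. Thus on $[r_i/3,r_i/2]$ we have $u-c\ge\frac34\eta m_ir_i$, while $|\nabla u|\le C_0m_i$. Now (17) and (16) give

$$\Phi_{i+1}-\Phi_i\ \ge\ c_2\,\kappa\,r_i^2m_i^{-3}\ =\ c_2\kappa\gamma_i^2\ \ge\ c_3\kappa\,\Phi_i^2,$$

with $c_2,c_3>0$ independent of $i$. Since $\Phi_0>0$, it follows that $\Phi_i\to\infty$. But (15) and (16) give $\Phi_i\le C_1\bar\gamma$. This contradiction proves the theorem. □

## 7 Concluding remarks. Some open directions

For $2<p<7/2$, the open dense set in Theorem 3.1(A) cannot be replaced by all of $\mathcal T$, since $g=0$ is not stable. Theorems 4.1 and 6.1 decide part of the remaining loads in terms of the exponents $p_n$. We have not classified all loads with multiple critical points on the contact face.

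The rectangle allowed exact reflections. The corners disappear under these reflections, and the threshold is determined by the local profile $U_1$ alone. We therefore expect the same threshold for a smooth closed contact curve in the plane, but we have not proved this. Body forces near the contact face and the three-dimensional problem also remain to be studied.

Finally, our counterexamples at and above $7/2$ use only $C^{1,1}$ superpotentials, so they apply to every larger class. The uniqueness theorem does need the small Lipschitz constant. It would be of interest to determine the critical exponent, if there is one, for weak set-valued laws with upward jumps, such as Tresca friction with slip weakening.
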